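\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[compress]{cite}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myProposition}{Proposition}
\newtheorem{myRemark}{Remark}

\begin{document}

\title{A Short Proof of the Collapse of AnchorGAE via Invariant Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A graph auto-encoder that rebuilds its graph from its own embedding may erase the weights it was trained to reproduce. For the clustering model AnchorGAE, the collapse theorem of Zhang, Shi, Zhang, and Li states that a reconstruction error $\varepsilon$ leaves the $k$ updated weights of each sample within $\mathcal O(\log^{-1/2}(1/\varepsilon))$ of $1/k$. The difficulty is that weights and anchors are updated alternately, so each perturbs the other. We remove it with one observation: no anchor leaves a fixed ball around its starting point. A short induction then gives the stronger rate $\mathcal O(1/\log(1/\varepsilon))$, with explicit constants, for all iterations at once. The original proof uses a bound on the distances between connected samples and anchors, although its theorem does not display one. We need this bound only from the second iteration on, and we show by an example that the conclusion is then false without it.
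\end{abstract}
\begin{IEEEkeywords}
Graph Auto-Encoder, Clustering, Anchors, Collapse, Self-Supervised Learning.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}
Clustering with a graph requires a good graph, and most datasets come without one. AnchorGAE \cite{AnchorGAE} learns it by linking every sample to $k$ representative points, called \textit{anchors}. An auto-encoder is trained to reproduce the weights of these links, and the links are then recomputed from the embedding. The main theorem of \cite{AnchorGAE} describes a danger of this loop: if $k$ is kept fixed, \textbf{accurate reconstruction makes the new weights nearly uniform}. This is why the model increases $k$ during training.

For one update of the weights, the effect was already understood in \cite{AdaGAE}. In AnchorGAE, however, \textbf{the anchors move as well}, and the two updates alternate until convergence. The proof in \cite{AnchorGAE} handles this with three lemmas. They estimate the first weights, compare each new anchor with the unweighted mean of its neighbors, and restrict how neighborhoods can overlap. A two-sided perturbation calculation then treats the second iteration, and the argument is to be repeated for the later ones.

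Our starting point is that \textit{we do not need to know where an anchor goes, provided that it does not go far}. The contributions are as follows.
\begin{itemize}
\item We prove the collapse theorem from one identity and one induction. The comparison with unweighted means, the analysis of overlaps, and the perturbation calculation are all avoided.
\item The same proof improves the rate to $\mathcal O(1/\log(1/\varepsilon))$, with constants independent of the number of iterations.
\item We show that the distance bound used in the original proof is necessary, and find how fast it may grow as $\varepsilon\to0$.
\end{itemize}

\section{Preliminary and Related Work}
We first define the update and then describe the earlier work on which our argument draws.

\subsection{Preliminary}
There are $n$ samples $v_i$ and $m$ anchors $u_j$, and $1\le k<m$. We write $\|\cdot\|$ for the Euclidean norm and $(x)_+=\max(x,0)$. The current graph is given by probabilities $p_{ij}=p(u_j|v_i)$ with $\sum_jp_{ij}=1$. Each row has $k$ positive entries, and we set
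\[
S_i=\{j:p_{ij}>0\},\qquad \mu=\min_i\min_{j\in S_i}p_{ij}.
\]
Every anchor occurs in some $S_i$, since the encoder of \cite{AnchorGAE} divides by the column sums of $(p_{ij})$.

The trained encoder places $v_i$ at a point $\bm z_i$ and $u_j$ at a point $\bm y_j^{(0)}$. During the update the samples stay fixed, while the anchors take positions $\bm y_j^{(t)}$. Let $d_{ij}^{(t)}=\|\bm z_i-\bm y_j^{(t)}\|^2$. The decoder outputs
\begin{equation}\label{eq_q}
q_{ij}=\frac{\exp(-d_{ij}^{(0)})}{\sum_{l=1}^m\exp(-d_{il}^{(0)})}.
\end{equation}
Let $D_i^{(t)}$ be the $(k+1)$-th smallest of $d_{i1}^{(t)},\dots,d_{im}^{(t)}$. The update \cite[Algorithm~1]{AnchorGAE} is, for $t=0,1,\dots$,
\begin{align}
p_{ij}^{(t+1)}&=\frac{(D_i^{(t)}-d_{ij}^{(t)})_+}{\sum_{l=1}^m(D_i^{(t)}-d_{il}^{(t)})_+},\label{eq_p}\\
\bm y_j^{(t+1)}&=\frac{\sum_{i=1}^np_{ij}^{(t+1)}\bm z_i}{\sum_{i=1}^np_{ij}^{(t+1)}}.\label{eq_y}
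\end{align}

\subsection{Collapse of Adaptive Graphs}
Eq.~(\ref{eq_p}) is the adaptive-neighbor rule of Nie, Wang, and Huang \cite{CAN}. Li, Zhang, and Zhang \cite[Theorem~1]{AdaGAE} showed, in a model without anchors, that one application of it after accurate reconstruction gives weights within $\mathcal O(\log(1/\mu)/\log(1/\varepsilon))$ of $1/k$. Lemma~1 of \cite{AnchorGAE} is the version with anchors. Part (a) of our theorem is this known estimate, and the idea of reading a gap between distances from the logarithm of the decoder is taken from these works.

\subsection{Stability of Center-Based Clustering}
Eq.~(\ref{eq_y}) is a weighted form of the centroid step of Lloyd's algorithm \cite{Lloyd}. Two facts are standard in the analysis of such methods: a center lies in the convex hull of its points, and assignments with a large margin survive small movements of the centers. Recent arguments of this kind can be found in \cite[Section~7.6.5]{Feng} for spatial medians and in \cite{RBF} for soft $k$-means. We claim no novelty for these facts. Our contribution is to see that, with the initial anchors as reference points, they replace the whole multi-step analysis of \cite{AnchorGAE}.

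\section{Methodology}
Section~\ref{section_revisit} makes the claim precise, and Section~\ref{section_main} states our result. Its hypothesis is examined in Section~\ref{section_example}. The proof, in Section~\ref{section_proof}, uses only Eqs.~(\ref{eq_q})--(\ref{eq_y}).

\subsection{Revisit the Collapse Theorem}\label{section_revisit}
Theorem~1 of \cite{AnchorGAE} asserts the existence of $\delta>0$ with the following property. If $|q_{ij}-p_{ij}|\le\varepsilon\le\delta$ for all $i,j$, then the $k$ largest updated weights $\hat p_{ij}$ of each sample satisfy
\begin{equation}\label{eq_original}
|\hat p_{ij}-1/k|\le\mathcal O(\log^{-1/2}(1/\varepsilon)).
\end{equation}
Two details have to be read from its proof.

\textit{\textbf{The Updated Weights:}}
The proof treats every iterate $p^{(t)}$, and not only $p^{(1)}$. We do the same.

\textit{\textbf{The Constants:}}
The threshold $\delta$ comes from \cite[Lemma~3]{AnchorGAE}. That lemma assumes a bound $M$ on the squared distances entering the decoder, applies it to connected pairs, and takes $\delta$ of order $\mu e^{-4M}$. Thus $\mu$ and $M$ are constants of the original theorem. Our constants depend on these two quantities and on $k$ only.

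\subsection{Why Does the Collapse Persist?}\label{section_main}
Accurate reconstruction puts each sample far from all anchors outside $S_i$. As long as the links are unchanged, an anchor is an average of its original neighbors, so it stays near its starting point. As long as all anchors stay near their starting points, the links are unchanged. This gives the following result.

\begin{myTheorem}\label{theo}
Suppose that $|q_{ij}-p_{ij}|\le\varepsilon<\mu/2$ for all $i,j$, and let $L=\log\frac{\mu}{2\varepsilon}$.

\textup{(a)} For every $i$, row $i$ of $p^{(1)}$ has support $S_i$, and
\[
\Big|p_{ij}^{(1)}-\frac1k\Big|\le\frac{\log(2/\mu)}{kL}\qquad(j\in S_i).
\]

\textup{(b)} Let $M$ satisfy $d_{ij}^{(0)}\le M$ whenever $j\in S_i$. If $\varepsilon\le\frac\mu2e^{-16M}$, then for every $t\ge1$ and every $i$, row $i$ of $p^{(t)}$ has support $S_i$, and
\[
\Big|p_{ij}^{(t)}-\frac1k\Big|\le\frac{16M}{kL}\qquad(j\in S_i).
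\]
\end{myTheorem}

To recover Eq.~(\ref{eq_original}), take $\delta=\min\{\frac\mu2e^{-16M},\frac{\mu^2}4\}$. For $\varepsilon\le\delta$ we have $L\ge\frac12\log(1/\varepsilon)$ and $\log(1/\varepsilon)>1$. The $k$ largest entries of row $i$ are those indexed by $S_i$, and they satisfy
\[
\Big|p_{ij}^{(t)}-\frac1k\Big|\le\frac{32M}{k\log(1/\varepsilon)}\le\frac{32M}{k}\log^{-1/2}(1/\varepsilon).
\]
Since the bound does not involve $t$, it holds under any stopping rule and for any limit of the iterates.

\begin{myRemark}
The bound $M$ may even grow as $\varepsilon\to0$. For fixed $\mu$, part \textup{(b)} gives Eq.~\textup{(\ref{eq_original})} whenever $M=\mathcal O(\log^{1/2}(1/\varepsilon))$, and it gives convergence to uniform weights whenever $M=o(\log(1/\varepsilon))$.
\end{myRemark}

\section{Example}\label{section_example}
Since $M$ is absent from the printed statement in \cite{AnchorGAE}, one may ask whether Eq.~(\ref{eq_original}) holds with constants independent of it. By part (a), it does for the first iteration. \textbf{For the later iterations it does not}, even with the two-layer encoder of \cite{AnchorGAE}. The example also shows that $o(\log(1/\varepsilon))$ in the remark cannot be replaced by $\mathcal O(\log(1/\varepsilon))$. It is not used in the proof of Theorem~\ref{theo}.

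\begin{myProposition}
Let $n=k=2$, $m=3$, and
\[
\bm B=(p_{ij})=\frac17\begin{bmatrix}4&3&0\\0&3&4\end{bmatrix}.
\]
For every $s\ge1$ there is an embedding with reconstruction error at most $\varepsilon=e^{-3s^2}$ and with $M=s^2$, such that $p^{(t)}=\bm B$ for all $t\ge2$. In particular, the positive weights stay at distance $1/14$ from $1/k$. All these embeddings are outputs of the encoder on one fixed input.
\end{myProposition}
\begin{proof}
On the real line, put the samples at $s,-s$ and the anchors at $h,0,-h$, where $h=s+\sqrt{s^2-\log(4/3)}$. The squared distances from the first sample are
\[
s^2-\log(4/3),\qquad s^2,\qquad (s+h)^2\ge4s^2.
\]
Hence $q_{11}:q_{12}=4:3$ and $q_{13}\le e^{-3s^2}$, so every entry of the first row has error at most $q_{13}\le\varepsilon$. The second row is its mirror image.

The rows of $p^{(1)}$ have the form $(w,1-w,0)$ and $(0,1-w,w)$ with $0<w<1$. For any such rows, Eq.~(\ref{eq_y}) moves the anchors to the first sample, the midpoint, and the second sample. The squared distances from the first sample are then in the ratio $0:1:4$, so Eq.~(\ref{eq_p}) returns $\bm B$. As $\bm B$ has the same form, $p^{(t)}=\bm B$ for all $t\ge2$.

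It remains to realize the embedding. Take raw features $\bm X=\bm I_2$, on which $\bm B$ is a fixed point of the update by the same calculation. Take raw anchors $\bm C=\bm B^T\bm X$, as prescribed in \cite[Algorithm~2]{AnchorGAE}. Let $\bm\Delta$ be the diagonal matrix of column sums of $\bm B$, and put $\bm A=\bm B\bm\Delta^{-1}\bm B^T$ and $\bm A'=\bm\Delta^{-1}\bm B^T\bm B$. The encoder embeds samples and anchors as
\[
\bm Z=\bm A(\bm A\bm X\bm W_1)_+\bm W_2,\quad
\bm Y=\bm A'(\bm A'\bm C\bm W_1)_+\bm W_2,
\]
and in our case
\[
\bm A\bm X=\frac1{14}\begin{bmatrix}11&3\\3&11\end{bmatrix},\quad
\bm A'\bm C=\frac1{49}\begin{bmatrix}25&9\\17&17\\9&25\end{bmatrix}.
\]
Choose $\bm W_2=(\alpha,-\alpha,\beta,-\beta)^T$ and
\[
\bm W_1=\begin{bmatrix}1&-1&1&-3\\-1&1&-3&1\end{bmatrix}.
\]
The vectors $(1,-1)^T$ and $(1,0,-1)^T$ are eigenvectors of $\bm A$ and $\bm A'$, respectively, with eigenvalue $4/7$. Therefore
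\[
\bm Z=\tfrac{4(4\alpha+\beta)}{49}(1,-1)^T,\qquad
\bm Y=\tfrac{64\alpha}{343}(1,0,-1)^T.
\]
We choose $\alpha$ to obtain $h$, and then $\beta$ to obtain $s$.
\end{proof}

\section{Proof of Theorem \ref{theo}}\label{section_proof}
The following lemma bounds the deviation from uniform weights by the spread of the $k$ smallest distances divided by their gap to the others.

\begin{myLemma}\label{lemma_gap}
Let $d_1,\dots,d_m$ be real numbers and let $S$ be a set of $k$ indices. Suppose that $|d_j-d_{j'}|\le a$ and $d_l-d_j\ge b>0$ for all $j,j'\in S$ and $l\notin S$. Then the weights $w_j$ that Eq.~\textup{(\ref{eq_p})} assigns to these numbers have support $S$, and $|w_j-1/k|\le a/(kb)$ for $j\in S$.
\end{myLemma}
\begin{proof}
The $(k+1)$-th smallest number is $D=\min_{l\notin S}d_l$, so the support is $S$. Let $\bar d$ be the mean of the $d_j$ over $S$. For $j\in S$,
\[
w_j-\frac1k=\frac{D-d_j}{k(D-\bar d)}-\frac1k=\frac{\bar d-d_j}{k(D-\bar d)},
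\]
where $|\bar d-d_j|\le a$ and $D-\bar d\ge b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo}]
(a) By Eq.~(\ref{eq_q}), $d_{il}^{(0)}-d_{ij}^{(0)}=\log(q_{ij}/q_{il})$ for all $j,l$. The entries of row $i$ of $q$ lie in $[\mu/2,1]$ on $S_i$ and in $(0,\varepsilon]$ outside $S_i$. Hence, for $j,j'\in S_i$ and $l\notin S_i$,
\begin{equation}\label{eq_gap}
|d_{ij}^{(0)}-d_{ij'}^{(0)}|\le\log(2/\mu),\qquad d_{il}^{(0)}-d_{ij}^{(0)}\ge L.
\end{equation}
Lemma~\ref{lemma_gap} gives the claim.

(b) The condition on $\varepsilon$ says that $M\le L/16$. We prove by induction that
\begin{equation}\label{eq_ball}
\|\bm y_j^{(t)}-\bm y_j^{(0)}\|\le\sqrt M\quad\text{for all }j.
\end{equation}
This is trivial for $t=0$. Assume it for some $t$. Initially, $\bm z_i$ is within $\sqrt M$ of the anchors in $S_i$ and, by Eq.~(\ref{eq_gap}), at distance at least $\sqrt L$ from the others. The triangle inequality gives
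\begin{align*}
d_{ij}^{(t)}&\le4M\le L/4 &&(j\in S_i),\\
d_{il}^{(t)}&\ge(\sqrt L-\sqrt M)^2\ge L/2 &&(l\notin S_i).
\end{align*}
By Lemma~\ref{lemma_gap} with $a=4M$ and $b=L/4$, each row $i$ of $p^{(t+1)}$ has support $S_i$ and satisfies the bound in (b). Consequently, $\bm y_j^{(t+1)}$ is a convex combination of the points $\bm z_i$ with $j\in S_i$. These points lie in the ball of radius $\sqrt M$ around $\bm y_j^{(0)}$, and a ball is convex. Thus Eq.~(\ref{eq_ball}) holds for $t+1$, which completes the induction.
\end{proof}

\section{Conclusion}
We proved the collapse theorem of AnchorGAE by confining each anchor to a ball around its initial position. The ball is the same at every iteration, so no error accumulates, and the rate $\mathcal O(1/\log(1/\varepsilon))$ of the first update holds for all later ones. The distance bound inherited from the original proof cannot be dropped: the collapse is guaranteed when squared link lengths are $o(\log(1/\varepsilon))$, and it can fail when they are of order $\log(1/\varepsilon)$. Like the original theorem, these results concern embeddings with a given reconstruction error. Which of the two regimes gradient descent selects is a question for future work.

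\end{document}
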